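# A One-Identity Proof That Graph Spectral Distances Determine The Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang showed that a connected weighted graph is determined, up to isomorphism, by its $f$-spectral distance matrix. Their proof reconstructs the graph by double centering the distance matrix and then inverting a matrix function. We give a proof that needs neither step. Given two graphs, we multiply the change in each edge weight by the change in the corresponding distance and add up the products. In terms of eigenvalues this sum has terms of a single sign, so it vanishes only if the graphs coincide. The same identity shows that it suffices to know, for each vertex pair, *either* the weight *or* the distance. We also show that a variant claimed for the normalized Laplacian is false.

## 1 Introduction

The *family of graph spectral distances* (FGSD) includes effective resistance, biharmonic distance and heat diffusion distance. Verma and Zhang [1] use it to build features for graph classification. Their main result, the uniqueness theorem [1, Theorem 1], says that passing from a graph to its distance matrix loses no information.

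The known proof establishes this by constructing the inverse map. Our proof rests on a different principle: *spectral distances are a strictly monotone function of the edge weights, and a strictly monotone map is injective.* Here monotone means that the change in weights and the change in distances have an inner product of fixed sign. This is easy to check because the distances and the Laplacian quadratic form are built from the same squared differences. **This note contributes the following:**

- A self-contained proof of the full uniqueness theorem from a single identity (Theorem 1).
- A stronger uniqueness statement for partial data, which needs no further computation (Theorem 2).
- A three-vertex counterexample to the normalized variant stated in a footnote of [1] (Theorem 3).

All proofs are in the supplementary material below.

## 2 Related Work

Earlier work falls into three groups. The first proves uniqueness by reconstruction, and it contains the simplest earlier proof we know for general $f$, that of [1]. With $J$ the all-one matrix, that proof has three steps:

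1. Form the matrix function $f(L)$ and expand $\mathcal S_f=\mathbf{diag}(f(L))J+J\,\mathbf{diag}(f(L))-2f(L)$.
2. Solve for $f(L)=-\frac12(I-\frac JN)\mathcal S_f(I-\frac JN)$. This is the double centering of classical multidimensional scaling, which originates in [2, 3].
3. Recover $L$ from the spectral decomposition of $f(L)$, using the inverse of $f$.

For effective resistance, reconstruction results appear in [4, 5, 6], and double centering is still the argument used in recent work [7].

The second group uses convexity. Bennett, Black, Nayyeri and Warton [8, Section 6] show that missing entries of an adjacency matrix are determined by the effective resistances of the missing pairs. They argue that resistances are derivatives of a strictly concave log-determinant. This is the closest predecessor in spirit, and it corresponds to the case $f(\lambda)=1/\lambda$ of Theorem 2.

The third group concerns trace inequalities. The fact that $\operatorname{tr}[(A-B)(f(A)-f(B))]$ has a fixed sign goes back to Fiedler [9] for the matrix inverse and to Davis [10] for monotone $f$. Expanding such a trace in the overlaps of two eigenbases is a standard device, familiar from the proof of Klein's inequality. We claim no novelty for either. Our contribution is to apply this device directly to the definition of FGSD, where it replaces all three steps above. We carry out the computation in full and assume none of these results.

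## 3 Family of Graph Spectral Distances

**Basic Setup and Notations**: As in [1], graphs are undirected, connected and loopless, with nonnegative weights $W=[w_{xy}]$ on $N$ vertices. The Laplacian $L=D-W$, where $D$ is the degree matrix, satisfies $L\mathbf 1=0$ and

$$u^TLu=\sum_{x<y}w_{xy}\big(u(x)-u(y)\big)^2. \tag{1}$$

By connectivity, $\mathbf 1^\perp$ has an orthonormal basis of eigenvectors $\phi_1,\dots,\phi_{N-1}$ with positive eigenvalues $\lambda_1,\dots,\lambda_{N-1}$.

**FGSD Definition**: The $f$-spectral distance matrix has entries

$$\mathcal S_f(x,y)=\sum_{j=1}^{N-1}f(\lambda_j)\big(\phi_j(x)-\phi_j(y)\big)^2. \tag{2}$$

The definition in [1] also includes the constant eigenvector, whose term is zero.

**Assumption on $f$**: We assume only that $f$ is strictly monotone on $(0,\infty)$. In [1], $f$ is nonnegative and real-analytic, with $f(0)=0$ and $f'(\lambda)\ne0$ for $\lambda>0$. A continuous derivative that never vanishes has constant sign, so every such $f$ is covered.

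## 4 Uniqueness of Graph Spectral Distances

**Theorem 1 (Uniqueness of FGSD [1])** *Let $G$ and $G'$ have $f$-spectral distance matrices $\mathcal S$ and $\mathcal S'$. Then $\mathcal S=P\mathcal S'P^T$ for some permutation matrix $P$ if and only if $G$ and $G'$ are isomorphic. In fact, for each $P$, we have $\mathcal S=P\mathcal S'P^T$ if and only if $W=PW'P^T$.*

**Implications**: Write $(\mu_k,\psi_k)$ for the eigenpairs of $G'$. The proof consists of checking that

$$\sum_{x<y}(w_{xy}-w'_{xy})\big(\mathcal S(x,y)-\mathcal S'(x,y)\big)=\sum_{j,k}\big(f(\lambda_j)-f(\mu_k)\big)(\lambda_j-\mu_k)\langle\phi_j,\psi_k\rangle^2$$

and looking at the signs on the right. It never forms $f(L)$, expands the squares in (2), centers a matrix or inverts a function. Unlike the reconstruction proof, it gives no closed formula for $L$. However, it needs only the left side to vanish, and so it proves more.

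**Theorem 2 (Uniqueness from Partial Data)** *Let $G$ and $G'$ have the same vertex set. If every pair $x\neq y$ satisfies $w_{xy}=w'_{xy}$ or $\mathcal S(x,y)=\mathcal S'(x,y)$, then $W=W'$.*

**Implications**: If the edge set $E$ is known, the $|E|$ distances along edges already determine all the weights. This holds for every member of FGSD.

### 4.1 The Normalized Laplacian

Footnote 3 and the supplement of [1] make a separate claim. Define $\tilde{\mathcal S}_f$ by (2), using the eigenpairs of $\tilde L=D^{-1/2}LD^{-1/2}$ with positive eigenvalue. The claim is that $\tilde{\mathcal S}_f$ determines the graph up to isomorphism and a common scaling of the weights. We cannot include this variant, because it is false.

**Theorem 3 (Non-uniqueness of Normalized FGSD)** *There are a positive real-analytic function $f$ on $(0,\infty)$ with $f'<0$, and two weighted triangles with the same $\tilde{\mathcal S}_f$, such that neither triangle is isomorphic to a rescaling of the other.*

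**Implications**: With the convention $f(0)=0$, which [1] also applies to $1/\lambda$, this $f$ meets the hypotheses of [1]. The recovery formula proposed there for the normalized case involves the degree matrix, which is not part of the data. The example does not decide the question for particular choices such as $f(\lambda)=1/\lambda$.

## 5 Conclusion

Uniqueness of FGSD follows from the sign of one sum, computed directly from the definitions. The argument covers increasing and decreasing $f$ together and extends to partial data. It relies on all connected graphs on a given vertex set having the same Laplacian kernel, a property that normalized Laplacians lack.

## References

[1] S. Verma and Z.-L. Zhang. Hunt for the unique, stable, sparse and fast feature learning on graphs. *NIPS*, 2017.

[2] I. J. Schoenberg. Remarks to Maurice Fréchet's article. *Annals of Mathematics*, 36:724–732, 1935.

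[3] G. Young and A. S. Householder. Discussion of a set of points in terms of their mutual distances. *Psychometrika*, 3:19–22, 1938.

[4] J. Zhou, Z. Wang and C. Bu. On the resistance matrix of a graph. *Electronic Journal of Combinatorics*, 23(1):P1.41, 2016.

[5] J. G. Hoskins, C. Musco, C. Musco and C. E. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386, 2018.

[6] K. Devriendt. Effective resistance is more than distance: Laplacians, simplices and the Schur complement. arXiv:2010.04521, 2020.

[7] A proof of the resistance spectrum conjecture for complete bipartite graphs. arXiv:2612.35805, 2026.

[8] H. Bennett, M. Black, A. Nayyeri and E. Warton. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.

[9] M. Fiedler. Poznámka o positivně definitních maticích. *Časopis pro pěstování matematiky*, 85:75–77, 1960.

[10] C. Davis. An inequality for traces of matrix functions. *Czechoslovak Mathematical Journal*, 15(1):37–41, 1965.

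# Supplementary Material

## 1 Proof of Theorem 1

In (2), the squares belonging to one eigenvalue add up to the squared length of the projection of $e_x-e_y$ onto its eigenspace, where $e_x$ is the indicator vector of $x$. So the distances do not depend on the choice of eigenbasis, and relabeling the vertices just relabels them. This proves the "if" direction. For the converse, we may relabel $G'$ and assume $\mathcal S=\mathcal S'$.

Let $(\lambda_j,\phi_j)$ and $(\mu_k,\psi_k)$ be orthonormal eigenpairs of $L$ and $L'$ on $\mathbf 1^\perp$. Put $\Delta=L-L'$ and $c_{jk}=\langle\phi_j,\psi_k\rangle$. Letting $L$ act to the left and $L'$ to the right gives

$$\phi_j^T\Delta\psi_k=(\lambda_j-\mu_k)\,c_{jk}. \tag{3}$$

Then

$$
\begin{aligned}
\sum_{x<y}(w_{xy}-w'_{xy})\big(\mathcal S(x,y)-\mathcal S'(x,y)\big)
&=\sum_j f(\lambda_j)\,\phi_j^T\Delta\phi_j-\sum_k f(\mu_k)\,\psi_k^T\Delta\psi_k\\
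&=\sum_{j,k}\big(f(\lambda_j)-f(\mu_k)\big)(\lambda_j-\mu_k)\,c_{jk}^2 .
\end{aligned}
\tag{4}
$$

The first equality is (2) followed by (1). For the second, substitute $\phi_j=\sum_kc_{jk}\psi_k$ to the right of $\Delta$ in the first sum and $\psi_k=\sum_jc_{jk}\phi_j$ to the left of $\Delta$ in the second sum, then apply (3).

The left side of (4) is zero. Since $f$ is monotone, the terms of the last sum are all nonnegative or all nonpositive, so each is zero. Strict monotonicity then gives $(\lambda_j-\mu_k)c_{jk}=0$, that is, $\phi_j^T\Delta\psi_k=0$ for all $j,k$. As $\Delta$ is symmetric and $\Delta\mathbf 1=0$, it follows that $\Delta=0$. Hence $W=W'$. ∎

**Remark (not needed under the hypotheses of [1])**: The theorem also holds for an injective $f$ that is not monotone, and hence is discontinuous. In that case, replace (4) by

$$\phi_j^T(\mathcal S-\mathcal S')\psi_k=-2\big(f(\lambda_j)-f(\mu_k)\big)c_{jk}.$$

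To see this, expand the squares in (2). Only the cross terms survive, because $\phi_j$ and $\psi_k$ each sum to zero; this is the cancellation behind double centering. If $\mathcal S=\mathcal S'$, injectivity gives $(\lambda_j-\mu_k)c_{jk}=0$, and the proof ends as before.

## 2 Proof of Theorem 2

Identity (4) holds for any two connected graphs on the same vertex set. By hypothesis, each term on its left side is zero. The last paragraph of the proof of Theorem 1 then gives $W=W'$. ∎

## 3 Proof of Theorem 3

Let $G$ have weights $(w_{12},w_{23},w_{13})=(1,1,7)$, and let $G'$ have weights $(5,44,20)$. Only $G$ has two equal weights, so no relabeling and rescaling turns one into the other.

**Spectra**: The degrees of $G$ are $(8,2,8)$. Its normalized Laplacian has eigenvalue $9/8$ on $(1,-4,1)/\sqrt{18}$ and eigenvalue $15/8$ on $(1,0,-1)/\sqrt2$.

The degrees of $G'$ are $(25,49,64)$, so the kernel of $\tilde L'$ is spanned by $s=(5,7,8)$, with $\|s\|^2=138$. The off-diagonal entries of $\tilde L'$ are $-a_{xy}$, where $(a_{12},a_{23},a_{13})=(\frac17,\frac{11}{14},\frac12)$. Its positive eigenvalues have sum $3$ and product $3-\sum_{x<y} a_{xy}^2=\frac{207}{98}$. They are therefore $\mu_\pm=\frac32\pm\frac{3\sqrt3}{14}$, and

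$$\tfrac98<\mu_-<\mu_+<\tfrac{15}8 .$$

**Choice of $f$**: Prescribe

$$f(\tfrac98)=435.6,\qquad f(\mu_\pm)=414-7\mu_\pm,\qquad f(\tfrac{15}8)=390 .$$

These values strictly decrease along the four points, since the middle two lie in $(400,407)$.

To interpolate them, let $I_1,I_2,I_3$ be the intervals between consecutive points. Let $g_l$ be the Gaussian density of variance $\varepsilon$ centered at the midpoint of $I_l$. As $\varepsilon\to0$, the matrix $[\int_{I_i}g_l]$ tends to the identity. So for small $\varepsilon$ there is a combination $q=\sum_l b_lg_l$ whose integral over each $I_i$ is the prescribed drop of $f$, and the coefficients $b_l$ tend to those drops. The drops are positive and total $45.6$, so we can fix $\varepsilon$ with all $b_l>0$ and $\sum_l b_l<390$. Then

$$f(t)=390+\int_t^{15/8}q(\tau)\,d\tau\qquad(t>0)$$

is positive and real-analytic, has $f'=-q<0$, and takes the prescribed values.

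**Distances**: For $G$, the eigenvectors above give

$$\tilde{\mathcal S}(1,2)=\tilde{\mathcal S}(2,3)=\tfrac{25}{18}\cdot435.6+\tfrac12\cdot390=800,\qquad \tilde{\mathcal S}(1,3)=2\cdot390=780 .$$

For $G'$, put $z=e_x-e_y$. Since $f(\mu)=414-7\mu$ at both positive eigenvalues,

$$\tilde{\mathcal S}'(x,y)=414\Big(\|z\|^2-\frac{\langle z,s\rangle^2}{138}\Big)-7z^T\tilde L'z=814-3(s_x-s_y)^2-14a_{xy}.$$

For the pairs $(1,2)$, $(2,3)$ and $(1,3)$, this equals $814-12-2=800$, $814-3-11=800$ and $814-27-7=780$. Hence $\tilde{\mathcal S}=\tilde{\mathcal S}'$. ∎
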